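# A Short Convergence Proof for Lp-ADM via an Exact Augmented Lagrangian

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper revisits the convergence of Lp-ADM, the alternating direction method of Wen, Liu, Liu, Qiu, and Yu for sparse recovery with an ℓ_p loss and a smoothed ℓ_1 regularizer. Their main theorem states that, for a sensing matrix of full row rank and sufficiently large proximal and penalty parameters, the iterates converge to a stationary point of the smoothed problem for every $p\ge 0$. We give a short proof of this theorem. Adding the squared dual residual to the augmented Lagrangian yields a function of the current iterate alone that decreases at every step. For $p\ge1$, strict convexity then gives convergence. For $p<1$, convergence follows from the monotonicity of one scalar sequence. The only nonelementary tool is the classical Łojasiewicz inequality for analytic functions, applied at a single point. The proof covers irrational $p$ and requires a smaller penalty parameter than the original theorem.**

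***Index Terms*—Alternating direction method (ADM), compressive sensing (CS), exact augmented Lagrangian, Łojasiewicz inequality, ℓ_p-norm data-fitting.**

## I. Introduction

Compressive sensing (CS) seeks a sparse vector $\mathbf x\in\mathbb R^n$ from noisy measurements $\mathbf y\approx\mathbf A\mathbf x$, where $\mathbf A\in\mathbb R^{m\times n}$. A least-squares fit is unreliable when a few measurements carry very large errors. For this situation, Wen *et al.* [1] proposed the formulation

$$\min_{\mathbf x}\Big\{\frac1\mu\|\mathbf A\mathbf x-\mathbf y\|_p^p+\|\mathbf x\|_1\Big\}\tag{1}$$

with $\mu>0$, and an alternating direction method (ADM) for it, called Lp-ADM. To obtain convergence in the nonconvex range $p<1$, they smoothed the regularizer and considered

$$\min_{\mathbf x,\mathbf v}\ \{f(\mathbf v)+h(\mathbf x)\}\quad\text{subject to}\quad\mathbf A\mathbf x-\mathbf y=\mathbf v\tag{2}$$

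where $f(\mathbf v)=\frac1\mu\|\mathbf v\|_p^p$, $h(\mathbf x)=\sum_i(x_i^2+\varepsilon^2)^{1/2}$, and $\varepsilon>0$.

Their main result [1, Theorem 3] assumes that $\mathbf A\mathbf A^T\succeq\mu_A\mathbf I_m$ with $\mu_A>0$, that the proximal parameter is $L_2=\alpha/\varepsilon$ with $\alpha>\frac12$, and that the penalty parameter satisfies

$$\rho>\frac{4(2\alpha^2+2\alpha+1)}{\varepsilon\mu_A(2\alpha-1)}.\tag{3}$$

It concludes that, for any $p\ge0$, the whole sequence of iterates converges to a stationary point of (2).

Several analyses of nonconvex ADM are available. In [2]–[4], the increase caused by the dual update is controlled by the primal steps. In [4], a term involving the previous iterate is added to the augmented Lagrangian, and convergence is derived from the nonsmooth Kurdyka–Łojasiewicz (KL) property. The proof in [1] follows this route and refers to [4] for its last two steps. Subsequently, general linearized schemes have been treated in [5], [6], also with lagged terms and the KL property. A lagged term appears again in the recent subsequential analysis [7]. In [8], the Douglas–Rachford envelope gives a simpler theory without lagged terms, but for exactly solved subproblems, whereas Lp-ADM linearizes $h$.

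In this paper, we prove the theorem of [1] by measuring progress with a function of the type introduced by Di Pillo and Grippo [9], which penalizes the dual residual as well as the primal one.

### A. Contributions

First, we show that, under the above assumptions, Lp-ADM is a descent method for this function. The function has no lagged variable, and one quantity controls its decrease, the step, and both residuals.

Second, for $p<1$, we obtain convergence by showing that a truncated distance to one cluster point, plus a multiple of a power of the function gap, is eventually nonincreasing. This requires only the classical Łojasiewicz inequality [10]. The nonsmooth KL theory, its uniform version, and the abstract convergence theorems built on it [11], [12] are not used.

Third, the argument applies to every real $p\ge0$, and it replaces the numerator in (3) by $8\alpha^2$.

### B. Outline and Notations

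Section II recalls the algorithm and the Łojasiewicz inequality. Section III introduces the merit function, and Section IV states the theorem. Section V compares the proof with earlier ones, and Section VI concludes. The complete proof is in Appendix A.

*Notations:* $\|\cdot\|$ is the Euclidean norm, and $\|\mathbf v\|_p^p=\sum_j|v_j|^p$ with $|0|^0=0$. We write $\partial f$ for the Fréchet subdifferential. It is contained in the limiting subdifferential, so our conclusion holds under either convention. Constants in $O(\cdot)$ do not depend on the iteration index $k$.

## II. Preliminaries

### A. The Lp-ADM Iteration

The function $f$ is nonnegative and lower semicontinuous. The function $h$ is real analytic, and direct calculation gives

$$h(\mathbf x)\ge\|\mathbf x\|,\qquad\|\nabla h(\mathbf x)\|^2\le n,\qquad\mathbf 0\prec\nabla^2h(\mathbf x)\preceq\tfrac1\varepsilon\mathbf I_n.\tag{4}$$

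For $\mathbf z=(\mathbf v,\mathbf x,\mathbf w)$, with dual variable $\mathbf w\in\mathbb R^m$, define the primal and dual residuals

$$\mathbf e=\mathbf A\mathbf x-\mathbf y-\mathbf v,\qquad\mathbf r=\mathbf A^T\mathbf w-\nabla h(\mathbf x)$$

and the augmented Lagrangian

$$\mathcal L(\mathbf z)=f(\mathbf v)+h(\mathbf x)-\langle\mathbf w,\mathbf e\rangle+\frac\rho2\|\mathbf e\|^2.$$

The updates (18), (24), and (20) of [1] are

$$\mathbf v^{k+1}\in\arg\min_{\mathbf v}\mathcal L(\mathbf v,\mathbf x^k,\mathbf w^k)\tag{5}$$

$$(L_2\mathbf I_n+\rho\mathbf A^T\mathbf A)\mathbf x^{k+1}=L_2\mathbf x^k-\nabla h(\mathbf x^k)+\mathbf A^T\mathbf w^k+\rho\mathbf A^T(\mathbf y+\mathbf v^{k+1})\tag{6}$$

$$\mathbf w^{k+1}=\mathbf w^k-\rho(\mathbf A\mathbf x^{k+1}-\mathbf y-\mathbf v^{k+1}).\tag{7}$$

The objective in (5) is lower semicontinuous and coercive, so a minimizer exists. Any minimizer may be selected. As in [1], a point $(\mathbf v^*,\mathbf x^*,\mathbf w^*)$ is *stationary* for (2) if

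$$-\mathbf w^*\in\partial f(\mathbf v^*),\qquad\mathbf A^T\mathbf w^*=\nabla h(\mathbf x^*),\qquad\mathbf A\mathbf x^*-\mathbf y=\mathbf v^*.\tag{8}$$

### B. The Łojasiewicz Inequality

We use the following classical result [10] (see also [13, Lemma 2.1]). If $\Psi$ is real analytic near a point $\mathbf z^*$ of a Euclidean space, then there exist $K>0$ and $\theta\in(0,1)$ such that

$$|\Psi(\mathbf z)-\Psi(\mathbf z^*)|^{1-\theta}\le K\|\nabla\Psi(\mathbf z)\|\tag{9}$$

for all $\mathbf z$ in a neighborhood of $\mathbf z^*$.

## III. Proposed Merit Function

For $L_2=\alpha/\varepsilon$ with $\alpha>\frac12$, define

$$\Phi(\mathbf z)=\mathcal L(\mathbf z)+\kappa\|\mathbf r\|^2,\qquad\kappa=\frac1{2L_2^2}\Big(L_2-\frac1{2\varepsilon}\Big)=\frac{\varepsilon(2\alpha-1)}{4\alpha^2}.\tag{10}$$

The added term is the squared $\mathbf x$-gradient of the ordinary Lagrangian, as in the exact augmented Lagrangian of [9]. Here it serves only for the analysis, and the algorithm is unchanged.

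We evaluate $\Phi$ immediately after the $\mathbf v$-update, that is, at

$$\mathbf z^k=(\mathbf v^{k+1},\mathbf x^k,\mathbf w^k).$$

Since $\mathbf r$ does not involve $\mathbf v$, the vector $\mathbf v^{k+1}$ minimizes $\Phi(\cdot,\mathbf x^k,\mathbf w^k)$. Minimizing out the nonsmooth block in this way is the idea behind the envelope in [8]. Let $\mathbf e^k$ and $\mathbf r^k$ be the residuals at $\mathbf z^k$, and put

$$\mathbf d^k=L_2(\mathbf x^{k+1}-\mathbf x^k),\qquad s_k=\big(\|\mathbf d^k\|^2+\|\mathbf r^k\|^2\big)^{1/2}.$$

The reason for (10) is that the $\mathbf x$-update lowers $\mathcal L$ by at least $2\kappa\|\mathbf d^k\|^2$, while the next dual residual is no longer than $\mathbf d^k$. Half of this decrease pays for $\kappa\|\mathbf r^{k+1}\|^2$. The other half and the old term $\kappa\|\mathbf r^k\|^2$ add up to $\kappa s_k^2$, which outweighs the dual ascent when $\rho$ is large.

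## IV. Convergence Analysis

*Theorem 1:* Let $p\ge0$, $\mu>0$, and $\varepsilon>0$. Suppose that $\mathbf A\mathbf A^T\succeq\mu_A\mathbf I_m$ with $\mu_A>0$, that $L_2=\alpha/\varepsilon$ with $\alpha>\frac12$, and that

$$\rho>\frac{2}{\kappa\mu_A}=\frac{8\alpha^2}{\varepsilon\mu_A(2\alpha-1)}.\tag{11}$$

Then, from any starting point and for any choice of minimizers in (5), the sequence $\{(\mathbf v^k,\mathbf x^k,\mathbf w^k)\}$ generated by (5)–(7) converges to a stationary point of (2).

*Proof:* Given in Appendix A. ■

*Remark:* Since $8\alpha^2<4(2\alpha^2+2\alpha+1)$, condition (3) implies (11), so Theorem 1 contains [1, Theorem 3]. The nonconvex experiments in [1] use $\mu_A=\alpha=1$, $\varepsilon=10^{-3}$, and $\rho=2\times10^4$. These values give equality in the strict condition (3), whereas (11) asks only for $\rho>8\times10^3$. As in [1], the result concerns the smoothed problem with fixed $\varepsilon$, and for $p<1$ the limit is not claimed to be a global minimizer.

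## V. Comparison With Existing Proofs

The proof in [1] begins with three lemmas on a function of $(\mathbf v^k,\mathbf x^k,\mathbf w^k,\mathbf x^{k-1})$. Its omitted part, modeled on [4, Lemma III.3 and Theorem III.4], bounds a limiting subgradient by three consecutive steps. It then makes the KL inequality uniform over the set of cluster points and sums a recurrence with three lags. The KL property is justified in [1] through semi-algebraicity, and hence only for rational $p$. Irrational $p$ can be reached along that route through the o-minimal theory of [14].

In the present proof, every estimate involves a single iteration, so there is no lagged recurrence. Only ordinary derivatives are calculated, so no subdifferential calculus is needed. The argument takes place at one cluster point and ends with a monotone sequence, so it needs neither uniformization nor an induction keeping the iterates in a neighborhood. An inequality of Łojasiewicz type is still used for $p<1$, but only in its original form (9).

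Several ingredients are known. The control of the dual ascent through $\mu_A$ comes from [1]–[4], and the gap in the ℓ_p proximity operator appears in [15]. The use of such a gap to restrict the problem to a fixed support is found in [16] for thresholding algorithms. Recently, [17] has combined it with (9) for proximal gradient iterations and every real $p\in[0,1)$. The concavity estimate (20) below is the standard one [10], [13], and the monotone sequence (21) is a condensed form of the trapping argument in those works. The step that we have not found in earlier analyses of linearized ADM is the descent property of (10), which is what allows these ingredients to be used without lagged terms.

## VI. Conclusion

Under the rank and parameter conditions of Theorem 1, smoothed Lp-ADM decreases an augmented Lagrangian that penalizes both residuals. Together with strict convexity for $p\ge1$ and the classical Łojasiewicz inequality for $p<1$, this gives a short proof of the convergence theorem of Wen *et al.* under a weaker condition on the penalty parameter.

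## Appendix A
## Proof of Theorem 1

The assumptions of Theorem 1 are in force throughout. We use two lemmas.

*Lemma 1:* With $c=\kappa-\frac2{\rho\mu_A}>0$, for all $k\ge0$,

$$\Phi(\mathbf z^{k+1})\le\Phi(\mathbf z^k)-c\,s_k^2.\tag{12}$$

Moreover, $\|\mathbf e^k\|=O(s_k)$, $s_k\to0$, and $\{\mathbf x^k\}$ is bounded.

*Lemma 2:* Every cluster point $\mathbf x^*$ of $\{\mathbf x^k\}$ extends to a stationary point $\mathbf z^*=(\mathbf v^*,\mathbf x^*,\mathbf w^*)$ of (2), and

$$\|\mathbf z^k-\mathbf z^*\|=O\big(\|\mathbf x^k-\mathbf x^*\|+s_k\big).\tag{13}$$

*Proof of Lemma 1:* Write $\Delta\mathbf x=\mathbf x^{k+1}-\mathbf x^k$ and $\Delta\mathbf w=\mathbf w^{k+1}-\mathbf w^k$. The updates (6) and (7) give

$$\mathbf A^T\mathbf w^{k+1}=\nabla h(\mathbf x^k)+\mathbf d^k,\qquad\mathbf e^k=-\Delta\mathbf w/\rho-\mathbf A\Delta\mathbf x.\tag{14}$$

The first identity yields $\mathbf A^T\Delta\mathbf w=\mathbf d^k-\mathbf r^k$, and therefore

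$$\mu_A\|\Delta\mathbf w\|^2\le2s_k^2.\tag{15}$$

With the second identity, this gives $\|\mathbf e^k\|=O(s_k)$.

The first identity also yields $\mathbf r^{k+1}=(L_2\mathbf I_n-\mathbf H)\Delta\mathbf x$, where $\mathbf H=\int_0^1\nabla^2h(\mathbf x^k+t\Delta\mathbf x)\,dt$. By (4) and $\alpha>\frac12$, we have $\mathbf 0\preceq\mathbf H\preceq2L_2\mathbf I_n$, so

$$\|\mathbf r^{k+1}\|\le\|\mathbf d^k\|.\tag{16}$$

By (5), $\mathcal L(\mathbf z^{k+1})\le\mathcal L(\mathbf v^{k+1},\mathbf x^{k+1},\mathbf w^{k+1})$, and the primal residual at the latter point is $-\Delta\mathbf w/\rho$. Expanding $\mathcal L$ and using (14), (4), and (15), we obtain

$$\begin{aligned}\mathcal L(\mathbf z^{k+1})-\mathcal L(\mathbf z^k)&\le h(\mathbf x^{k+1})-h(\mathbf x^k)-\langle\mathbf A^T\mathbf w^{k+1},\Delta\mathbf x\rangle-\frac\rho2\|\mathbf A\Delta\mathbf x\|^2+\frac1\rho\|\Delta\mathbf w\|^2\\&\le\Big(\frac1{2\varepsilon}-L_2\Big)\|\Delta\mathbf x\|^2+\frac{2s_k^2}{\rho\mu_A}\\&=-2\kappa\|\mathbf d^k\|^2+\frac{2s_k^2}{\rho\mu_A}.\end{aligned}$$

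Adding $\kappa(\|\mathbf r^{k+1}\|^2-\|\mathbf r^k\|^2)$ to both sides and applying (16) proves (12).

Finally, at any $\mathbf z$, completing the square and using $\mathbf A^T\mathbf w=\mathbf r+\nabla h(\mathbf x)$ gives

$$-\langle\mathbf w,\mathbf e\rangle+\frac\rho2\|\mathbf e\|^2\ge-\frac{\|\mathbf w\|^2}{2\rho}\ge-\frac{\|\mathbf r\|^2+n}{\rho\mu_A}.$$

Since $\kappa>\frac1{\rho\mu_A}$, it follows that $\Phi(\mathbf z)\ge\|\mathbf x\|-\frac n{\rho\mu_A}$. Hence (12) implies that $\{\mathbf x^k\}$ is bounded and $\sum_ks_k^2<\infty$. ■

*Proof of Lemma 2:* Let $\mathbf x^{k_i}\to\mathbf x^*$. Then $\mathbf A^T\mathbf w^{k_i}=\nabla h(\mathbf x^{k_i})+\mathbf r^{k_i}\to\nabla h(\mathbf x^*)$, so $\nabla h(\mathbf x^*)=\mathbf A^T\mathbf w^*$ for some $\mathbf w^*$. Put $\mathbf v^*=\mathbf A\mathbf x^*-\mathbf y$. For every $k$,

$$\mathbf v^{k+1}-\mathbf v^*=\mathbf A(\mathbf x^k-\mathbf x^*)-\mathbf e^k,\qquad\mathbf A^T(\mathbf w^k-\mathbf w^*)=\nabla h(\mathbf x^k)-\nabla h(\mathbf x^*)+\mathbf r^k.$$

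These identities give (13), since $\mathbf A^T$ is injective and $\nabla h$ is Lipschitz. In particular, $\mathbf z^{k_i}\to\mathbf z^*$.

For fixed $\mathbf v$, we have $\mathcal L(\mathbf z^{k_i})\le\mathcal L(\mathbf v,\mathbf x^{k_i},\mathbf w^{k_i})$ by (5). Letting $i\to\infty$ and using the lower semicontinuity of $f$, we get

$$f(\mathbf v^*)\le f(\mathbf v)+\langle\mathbf w^*,\mathbf v-\mathbf v^*\rangle+\frac\rho2\|\mathbf v-\mathbf v^*\|^2.$$

Thus $-\mathbf w^*\in\partial f(\mathbf v^*)$, and (8) holds. ■

*Proof of Theorem 1:* By Lemma 1, there is a convergent subsequence $\mathbf x^{k_i}\to\mathbf x^*$. Let $\mathbf z^*$ be given by Lemma 2. In view of (13) and $s_k\to0$, it suffices to prove that $\mathbf x^k\to\mathbf x^*$.

*Case 1: $p\ge1$.* The function $f(\mathbf A\mathbf x-\mathbf y)+h(\mathbf x)$ is strictly convex, and (8) says that $\mathbf x^*$ minimizes it. The bounded sequence $\{\mathbf x^k\}$ therefore has only one cluster point, and it converges.

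*Case 2: $0\le p<1$.* Each entry $t$ of $\mathbf v^{k+1}$ minimizes a function of the form $\psi(t)=\frac1\mu|t|^p+\frac\rho2(t-b)^2$. If $t\ne0$, then $\psi'(t)=0$, and

$$0\le\psi(0)-\psi(t)+t\psi'(t)=\frac\rho2t^2-\frac{1-p}\mu|t|^p.$$

Hence every nonzero entry satisfies

$$|t|\ge\beta:=\Big[\frac{2(1-p)}{\mu\rho}\Big]^{\frac1{2-p}}.\tag{17}$$

Let $M$ be the subspace of those $\mathbf z$ for which $v_j=0$ whenever $v_j^*=0$. The restriction $\Psi=\Phi|_M$ is real analytic near $\mathbf z^*$, because the remaining entries of $\mathbf v$ keep their signs there. Choose an open ball $U\subset M$ centered at $\mathbf z^*$, of radius less than $\beta$, on which $\Psi$ is analytic and (9) holds. By (13), (17), and $s_k\to0$, there exist $\eta>0$ and $k_0$ such that $\mathbf z^k\in U$ whenever

$$k\ge k_0\quad\text{and}\quad\|\mathbf x^k-\mathbf x^*\|<\eta.\tag{18}$$

In particular, $\Phi(\mathbf z^{k_i})\to\Phi(\mathbf z^*)$. By (12), the whole sequence $E_k=\Phi(\mathbf z^k)-\Phi(\mathbf z^*)$ decreases to $0$.

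Let $k$ satisfy (18). The $\mathbf v$-derivatives of $\Psi$ vanish at $\mathbf z^k$, because $\mathbf v^{k+1}$ minimizes $\Phi(\cdot,\mathbf x^k,\mathbf w^k)$. The other derivatives are

$$\nabla_{\mathbf x}\Psi=\rho\mathbf A^T\mathbf e^k-\mathbf r^k-2\kappa\nabla^2h(\mathbf x^k)\mathbf r^k,\qquad\nabla_{\mathbf w}\Psi=2\kappa\mathbf A\mathbf r^k-\mathbf e^k.$$

Both are $O(s_k)$ by Lemma 1 and (4). Hence (9) gives a constant $K_1>0$, independent of $k$, such that

$$E_k^{1-\theta}\le K_1s_k.\tag{19}$$

If $E_k>0$, then the concavity of $t\mapsto t^\theta$, (12), and (19) yield

$$E_k^\theta-E_{k+1}^\theta\ge\theta\,\frac{E_k-E_{k+1}}{E_k^{1-\theta}}\ge\frac{\theta c}{K_1}s_k.$$

If $E_k=0$, then $E_{k+1}=s_k=0$ by (12). In both cases, with $K_2=K_1/(\theta cL_2)$,

$$\|\mathbf x^{k+1}-\mathbf x^k\|\le s_k/L_2\le K_2\big(E_k^\theta-E_{k+1}^\theta\big).\tag{20}$$

Now define

$$V_k=\min\{\|\mathbf x^k-\mathbf x^*\|,\eta\}+K_2E_k^\theta.\tag{21}$$

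Then $V_{k+1}\le V_k$ for every $k\ge k_0$. Indeed, if $\|\mathbf x^k-\mathbf x^*\|<\eta$, this follows from (20) and the triangle inequality. Otherwise, the first term of $V_k$ already has its largest possible value, and the second term does not increase. Since $V_{k_i}\to0$, we conclude that $V_k\to0$. Therefore $\mathbf x^k\to\mathbf x^*$. ■
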